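\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\texttt{ReLU}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Rule of Signs for the Self-Regularity of\\ Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that two-layer networks with non-negative output weights regularize themselves: a small training error forces a small outer norm, whatever the width and the training algorithm. We ask \emph{which architectures have this property, and from how many samples?} We answer both questions for Gaussian inputs in $\R^d$ and any compact family of non-affine Lipschitz units of fixed size. The units may carry biases, signs and several layers. The answer depends on one explicit index $\ell\in\{0,1,2,\dots,\infty\}$. With $N\gg d^{\ell+1}$ samples, every network with bounded training error has outer norm $O(d^{\ell/2})$, and its clipped predictions generalize. If $\ell\ge1$ and $N\ll d^{\ell+1}$, every labeling of the sample is interpolated exactly, by networks of arbitrarily large norm and test error. No logarithmic factor separates the two regimes.

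For two-layer ReLU networks the result is a rule of signs. Order the neurons by threshold, and suppose that the output weights change sign at most $s$ times, across gaps of fixed size. Then the sample complexity is $\Theta(d^{s+1})$, however many weights of each sign there are. Non-negativity is the case $s=0$, and an output bias costs one more factor of $d$.
\end{abstract}

\tableofcontents

\section{Introduction}
Neural networks are routinely trained with more parameters than samples. Such networks can fit random labels~\cite{ZBH}, and yet they often predict well. Bounds in terms of weight norms~\cite{Bar,NTS} do not depend on the width, but they leave open why the norms of the trained network should be small. The usual explanation appeals to a preference of the training algorithm.

Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GKZ}, building on~\cite{EGKZ}, found a setting in which the algorithm plays no role. If a two-layer sigmoid, ReLU or step network has non-negative output weights $a$ and a small training error on about $d\log d$ samples, then its \emph{outer norm} $\|a\|_1$ is $O(1)$. They called this \emph{self-regularity}. A related effect is known for non-negative least squares~\cite{Mei,SH}. The mechanism is that every neuron has a positive mean, so that no two neurons can cancel. They asked whether negative weights can be allowed under some constraint, and which assumptions are necessary and sufficient for deeper networks. Networks with a few negative weights have since been studied algorithmically, with the outer norm assumed to be bounded~\cite{Few}.

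The positive-mean mechanism is fragile. It disappears if one centers the activation, adds a bias to the output, or admits a second type of neuron with negative weights. In this paper we show that self-regularity can survive each of these changes. The positive-mean case is the first level of an infinite hierarchy. We attach to an architecture an index $\ell$, computed from the Gaussian means of the iterated Laplacians of its units, and prove that
\[
\text{the sample complexity of self-regularity is }\Theta(d^{\ell+1}).
\]
If $\ell=\infty$, no polynomial number of samples suffices. Every value of $\ell$ occurs among two-layer ReLU networks, where $\ell$ counts the sign changes of the output weights.

Here is the reason for the exponent. Averaging a network over rotations of the input erases the directions of its neurons and leaves a function of $\|x\|_2^2/d$. This variable fluctuates on the scale $d^{-1/2}$ around $1$. The index is the highest order to which the averaged function can vanish at $1$. Hence the smallest networks of outer norm one have size $d^{-\ell/2}$. On the other hand, adapting the directions to the sample can shift each of the $N$ training outputs by about $\sqrt{d/N}$. The two quantities meet at $N=d^{\ell+1}$.

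The main work is to prove that these shifts can be prescribed \emph{exactly}, without using negative coefficients. The closest known result concerns the quadratic activation with an output bias. There the question is whether an ellipsoid passes through $N$ Gaussian points. The order $d^2$ of that threshold was established in~\cite{BMMP,HKPX,TW}, and the constant $1/4$ in~\cite{CPTX,KS,MW}. Our converse is an analogue of the former results for all non-affine Lipschitz units and all exponents. For unrestricted signs, Bubeck, Eldan, Lee and Mikulincer~\cite{BELM} obtained approximate memorization with an outer norm that is optimal up to logarithms. We borrow from them the direction in which a neuron is moved. They remove the side effects of the move by signed combinations of neurons, which are not available here. We use instead a coupling under which the moved neuron remains exactly uniform on the sphere.

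\subsection*{Preliminaries}
\paragraph{Notation.} We write $\|\cdot\|_p$ for norms of vectors, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^q}$ for norms of random variables. A function on a Euclidean space is evaluated at a standard Gaussian vector unless stated otherwise. The standard Gaussian density on $\R^k$ is $\varphi_k$, and $Z\sim\mathcal N(0,I_k)$. The monic Hermite polynomials are ${\rm He}_m$, and $h_m={\rm He}_m/\sqrt{m!}$. Constants $c,C>0$ may change between lines. They depend only on the architecture and on quantities declared fixed, never on $d$, $N$ or the width. We take $d$ large enough, and $o(1)$ refers to $d\to\infty$.

\paragraph{Setup.} Fix $k\in\mathbb N$. A \emph{dictionary} is a family $\mathcal G=\{g_t:t\in\mathcal P\}$ of functions $\R^k\to\R$, called \emph{units}. Here $\mathcal P$ is a compact subset of a fixed Euclidean space, and for some $\Lambda$,
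\begin{equation}\label{eq:lip}
|g_t(z)-g_{t'}(z')|\le\Lambda\bigl(\|z-z'\|_2+\|t-t'\|_2(1+\|z\|_2)\bigr).
\end{equation}
A \emph{network} over $\mathcal G$, of any width $\overline m$, is a function
\begin{equation}\label{eq:net}
f(x)=b+\sum_{1\le j\le\overline m}a_j\,g_{t_j}(W_jx),\qquad a_j\ge0,\quad W_j\in\R^{k\times d},\quad W_jW_j^T=I_k.
\end{equation}
We treat two models: $b=0$ (\emph{no output bias}), and $b\in\R$ free (\emph{output bias}). No bound is placed on $a$ or $b$.

For $k=1$ and $\mathcal G=\{\sigma\}$, this is a two-layer network with unit inner weights and non-negative output weights. Units $\pm\sigma(\rho z-\beta)$ account for other norms $\rho$ of the inner weights, for thresholds $\beta$, and for negative output weights. A unit may also be a deep network of fixed size with bounded weights. Indeed, its first weight matrix factors as $BW$ with $B\in\R^{k\times k}$ and $WW^T=I_k$, and $B$ can be made part of $t$.

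\paragraph{Distributional assumption.} The pairs $(X_i,Y_i)$, $1\le i\le N$, are i.i.d.\ copies of $(X,Y)$, where $X\sim\mathcal N(0,I_d)$. The label may depend on the input in any way. The training and test errors are
\[
\Lh(f)=\frac1N\sum_{1\le i\le N}(Y_i-f(X_i))^2,\qquad \Lp(f)=\E\bigl[(Y-f(X))^2\bigr].
\]

\paragraph{Hypercontractivity.} Let $P$ be a polynomial of degree at most $m$ in a standard Gaussian vector~\cite{Jan}, or in a uniform point on a sphere~\cite{Bec}. Then
\begin{equation}\label{eq:hyper}
\|P\|_{L^q}\le(q-1)^{m/2}\|P\|_{L^2}\quad(q\ge2),\qquad \|P\|_{L^2}\le3^m\|P\|_{L^1}.
\end{equation}
The second inequality follows from the first, with $q=4$, by H\"older's inequality. We also use standard facts on nets, concentration, symmetrization and contraction; see~\cite{Ver}.

\paragraph{Paper organization.} Section~\ref{sec:outer} defines the index and states the outer norm bound, its converse and the rule of signs. Section~\ref{sec:gen} concerns the test error. Section~\ref{sec:future} discusses open problems, and Section~\ref{sec:proofs} contains the proofs.

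\section{Outer Norm Bounds}\label{sec:outer}
\subsection{Self-Regularity above the Threshold}
For a Lipschitz $g:\R^k\to\R$ and $j\ge0$, put
\[
\mu_j(g)=\int_{\R^k}g(z)\,\Delta^j\varphi_k(z)\,dz,
\]
where $\Delta$ is the Laplacian. This is the Gaussian mean of the distribution $\Delta^jg$. For $k=1$ it equals $\E[g(Z){\rm He}_{2j}(Z)]$.

\begin{definition}\label{def:index}
The \emph{index} $\ell$ of $\mathcal G$ is the smallest $j\ge0$ such that
\[
0\notin\conv\bigl\{(\mu_0(g),\dots,\mu_j(g)):g\in\mathcal G\bigr\},
\]
and $\ell=\infty$ if there is no such $j$. In the model with an output bias, the coordinate $\mu_0(g)$ is replaced by $0$.
\end{definition}

The index does not depend on $d$. Dictionaries whose units all have positive mean have index $0$.

\begin{theorem}\label{thm:upper}
Let $\ell<\infty$ and $N\ge Cd^{\ell+1}$. With probability at least $1-Ce^{-d}$, every network $f$ over $\mathcal G$ satisfies
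\[
\|a\|_1+|b|\le Cd^{\ell/2}\Bigl(\Lh(f)^{1/2}+\frac1N\sum_{1\le i\le N}|Y_i|\Bigr).
\]
\end{theorem}
Theorem~\ref{thm:upper} is proved in Section~\ref{sec:pf-upper}. It holds for all widths at once. The factor $d^{\ell/2}$ is optimal, by Theorem~\ref{thm:tight} below.

\subsection{Failure of Self-Regularity below the Threshold}
Below the threshold, the constraint $a\ge0$ places no restriction on the training outputs.

\begin{theorem}\label{thm:lower}
Suppose that no unit of $\mathcal G$ is affine, and fix an integer $j$ with $1\le j\le\ell$. With probability at least
\[
1-C\frac{N}{d^{j+1}}-o(1)
\]
over $X_1,\dots,X_N$, the following holds. For every $(Y_1,\dots,Y_N)\in\R^N$ and every $A>0$, there is a network $f$ over $\mathcal G$ with
\[
\Lh(f)=0,\qquad\|a\|_1\ge A,\qquad\|f\|_{L^2}\ge A.
\]
\end{theorem}
Theorem~\ref{thm:lower} is proved in Section~\ref{sec:pf-lower}.

For $1\le\ell<\infty$, the choice $j=\ell$ matches Theorem~\ref{thm:upper} up to a constant factor. For $\ell=\infty$, every $j$ is allowed. Thus a dictionary of non-affine units is self-regular at some polynomial sample size \emph{if and only if} its index is finite.

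The two theorems apply at any fixed depth, provided that the inner weights are bounded and the hidden neurons after the first layer have bounded fan-in. The neurons of the last hidden layer are then the units. Within this class, and for non-affine units, they give a necessary and sufficient condition of the kind sought in~\cite{GKZ}.

Theorem~\ref{thm:lower} rests on the following fitting theorem. Write $\bar g(x)=\E_W[g(Wx)]$, where $W$ is uniform among $k\times d$ matrices with orthonormal rows. This is a function of $\|x\|_2$. Define the compact convex set
\begin{equation}\label{eq:K}
K=\conv\Bigl\{\bigl(g(WX_i)-\bar g(X_i)\bigr)_{1\le i\le N}:WW^T=I_k\Bigr\}\subset\R^N.
\end{equation}

\begin{theorem}\label{thm:fit}
Fix a non-affine Lipschitz $g:\R^k\to\R$, a number $\kappa\ge1$ and constants $(M_q)_{q\ge1}$. Let $N\le d^\kappa$ and $X_i=r_i\theta_i$, where the $\theta_i$ are i.i.d.\ uniform on $S^{d-1}$. Suppose that the pairs $(r_i,y_i)\in\R_{\ge0}\times\R$ are i.i.d., are independent of $\theta_1,\dots,\theta_N$, and satisfy
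\[
\E[y_i]=0,\qquad\|y_i\|_{L^q}+\|r_i-\sqrt d\|_{L^q}\le M_q\quad\text{for all }q.
\]
Then for $0<\varepsilon\le d^{-1/2}$,
\[
\P\bigl(\varepsilon y\in{\rm int}\,K\bigr)\ge1-C\frac{\varepsilon^2N}{d}-o(1).
\]
\end{theorem}
Theorem~\ref{thm:fit} is proved in Section~\ref{sec:pf-fit}. Gaussian inputs satisfy its hypotheses. It is essential for us that $y_i$ may depend on $\|X_i\|_2$.

\subsection{A Rule of Signs for the ReLU Networks}
Fix an integer $s\ge0$, a gap $\gamma>0$ and a range $R\ge s\gamma$. Let $\mathcal R_s$ consist of the networks
\[
f(x)=\sum_{1\le j\le\overline m}a_j\,\ReLU(w_j^Tx-\beta_j),\qquad\|w_j\|_2=1,\quad0\le\beta_1\le\dots\le\beta_{\overline m}\le R,
\]
of any width and with real non-zero $a_j$, such that
\begin{itemize}
\item the sequence $a_1,\dots,a_{\overline m}$ changes sign at most $s$ times, and
\item $\beta_{j+1}-\beta_j\ge\gamma$ whenever $a_ja_{j+1}<0$.
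\end{itemize}

\begin{theorem}\label{thm:signs}
The conclusions of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and of Theorems~\ref{thm:gen} and~\ref{thm:tight} below, hold for the class $\mathcal R_s$ with $\ell=s$. If an output bias is added, they hold with $\ell=s+1$.
\end{theorem}
Theorem~\ref{thm:signs} is proved in Section~\ref{sec:pf-signs}.

The numbers of positive and negative weights are both unlimited, and the locations of the sign changes may depend on the data. For example, give the positive neurons threshold $0$ and the negative neurons threshold $1$. Such networks fit all labelings of $o(d^2)$ samples, and are self-regular from $Cd^2$ samples. Some gap is needed, since neurons with equal thresholds and opposite weights can cancel exactly.

\section{Generalization Guarantees via Outer Norm Bounds}\label{sec:gen}
\subsection{The Generalization Guarantees}
As in~\cite{GKZ}, we now take the labels to be bounded. Let $[f]_M$ denote $f$ clipped to $[-M,M]$.

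\begin{theorem}\label{thm:gen}
Let $\ell<\infty$, $N\ge Cd^{\ell+1}$ and $\delta,M>0$, and suppose that $|Y|\le M$ almost surely. With probability at least $1-Ce^{-d}$, every network $f$ over $\mathcal G$ with $\Lh(f)\le\delta^2$ satisfies
\begin{itemize}
\item[(a)] $\Lp([f]_M)\le\Lh(f)+CM(\delta+M)\sqrt{d^{\ell+1}/N}$;
\item[(b)] $\Lp(f)^{1/2}\le\Lh(f)^{1/2}+C(\delta+M)\sqrt{d^{\ell+1}/N}\,\ln^{5/2}N$.
\end{itemize}
\end{theorem}
The rate $\sqrt{d^{\ell+1}/N}$ is attained at every polynomial sample size above the threshold.

\begin{theorem}\label{thm:tight}
Suppose that no unit is affine and $1\le\ell<\infty$. Fix $\kappa$, and let $d^{\ell+1}\le N\le d^\kappa$. Let $Y$ be uniform on $\{\pm1\}$ and independent of $X$. With probability at least $0.9$, there is a network $f$ over $\mathcal G$ with
\[
\|a\|_1=d^{\ell/2},\qquad\Lh(f)\le C,\qquad\Lp(f)-\Lh(f)\ge c\sqrt{d^{\ell+1}/N}.
\]
\end{theorem}
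Theorem~\ref{thm:gen} is proved in Section~\ref{sec:pf-gen}, and Theorem~\ref{thm:tight} in Section~\ref{sec:pf-lower}.

\subsection{Sample Complexity Analysis}
By Theorem~\ref{thm:gen}(a), a small training error guarantees a small clipped test error once $N\gg d^{\ell+1}$. For $\ell\ge1$ and $N\ll d^{\ell+1}$, Theorem~\ref{thm:lower} gives networks that interpolate pure noise, so no such guarantee exists. For $\ell=0$, order $d$ samples are necessary for a simpler reason. If $N\le d-k$, choose $W$ with $WX_i=0$ for all $i$. The non-constant function $g(Wx)$ then interpolates the constant label $g(0)$.

For a single activation $\sigma$ and no output bias, $2\ell$ is the degree of the first non-zero even Hermite coefficient of $\sigma$. The index is therefore infinite exactly when $\sigma$ is odd. With an output bias, it is infinite exactly when $\sigma$ is an odd function plus a constant. The table lists some sample complexities for unit inner weights.

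\begin{center}
\begin{tabular}{l|c|c}
Architecture & No output bias & Output bias\\\hline
ReLU, softplus or GELU, $a\ge0$ & $d$ & $d^2$\\
Sigmoid, $a\ge0$ & $d$ & not polynomial\\
$\tanh$, $a\ge0$ & not polynomial & not polynomial\\
ReLU, $s$ sign changes & $d^{s+1}$ & $d^{s+2}$
\end{tabular}
\end{center}

\section{Conclusion and Future Directions}\label{sec:future}
For Gaussian inputs and non-affine units of fixed size, one integer decides whether a small training error controls the weights. The same integer gives the order of the outer norm and of the sample complexity.

Our distributional assumption is stronger than that of~\cite{GKZ}, and for $\ell\ge1$ some stronger assumption is unavoidable. Let $X$ be uniform on the sphere of radius $\sqrt d$, which~\cite{GKZ} allows. Then every $\bar g(X)$ is a constant, and a single sign change makes these constants cancel. Theorem~\ref{thm:fit} with $y=0$, followed by the argument of Section~\ref{sec:pf-lower}, shows that $\mathcal R_1$ fits all labelings of polynomially many samples. Normalizing the inputs thus destroys self-regularity in this example. It would be interesting to find the right index for inputs that are not rotationally invariant.

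We have not determined the constant in the threshold. For non-negative ReLU networks with an output bias, one may ask for an analogue of the constant $1/4$ in ellipsoid fitting. Our results also leave open deep networks of unbounded fan-in, and inner weights that grow with $d$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
Let $D_j=\Delta^j\varphi_d/\varphi_d$. This is a radial polynomial with leading term $\|x\|_2^{2j}$, and it is orthogonal to all polynomials of lower degree. Up to scaling, the $D_j$ are the Laguerre polynomials in $\|x\|_2^2/2$. They form an orthogonal basis of the radial functions in $L^2$. Integration by parts gives
\begin{equation}\label{eq:Dnorm}
\|D_j\|_{L^2}^2=\Delta^j\|x\|_2^{2j}=2^jj!\prod_{0\le i<j}(d+2i),
\end{equation}
which is $\Theta(d^j)$ for fixed $j$.

\begin{lemma}\label{lem:radial}
Let $g:\R^k\to\R$ be Lipschitz.
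\begin{itemize}
\item[(a)] We have $\bar g=\sum_{j\ge0}\mu_j(g)D_j/\|D_j\|_{L^2}^2$. For fixed $J$, the sum of the terms with $j\ge J$ has $L^2$ norm at most $Cd^{-J/2}\|g\|_{L^2}$.
\item[(b)] If $g$ is fixed and $\mu_0(g)=\dots=\mu_{j-1}(g)=0$, then $\|\bar g\|_{L^q}\le C_qd^{-j/2}$ for every $q$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For any $W$, the function $\bar g$ is the rotational average of $x\mapsto g(Wx)$, and hence its orthogonal projection onto the radial functions. Integrating out the other $d-k$ coordinates gives $\E[g(WX)D_j(X)]=\mu_j(g)$. This proves the expansion.

Let $D_j'$ be the analogue of $D_j$ on $\R^k$. Bessel's inequality gives $\sum_j\mu_j(g)^2/\|D'_j\|_{L^2}^2\le\|g\|_{L^2}^2$. For $j\ge J$, formula~\eqref{eq:Dnorm} gives
\[
\frac{\|D_j'\|_{L^2}^2}{\|D_j\|_{L^2}^2}\le\prod_{0\le i<J}\frac{k+2i}{d+2i}\le Cd^{-J}.
\]
The tail bound follows.

(b) We may take $q\ge2$ to be an integer. Write $\bar g=P+U$, where $U$ collects the terms of index at least $J=jq$. By (a) and~\eqref{eq:hyper}, $\|P\|_{L^{2q}}\le C_qd^{-j/2}$. Jensen's inequality gives $\|\bar g\|_{L^{2q}}\le\|g\|_{L^{2q}}$, so $\|U\|_{L^{2q}}\le C_q$. By Cauchy--Schwarz,
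$\|U\|_{L^q}^q\le\|U\|_{L^2}\|U\|_{L^{2q-2}}^{q-1}\le C_qd^{-jq/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that every network satisfies
\begin{equation}\label{eq:pop}
\|a\|_1+|b|\le Cd^{\ell/2}\|f\|_{L^1}.
\end{equation}
This is clear if $a=0$, so by scaling assume $\|a\|_1=1$. Put $g_*=\sum_ja_jg_{t_j}$, so that $\|g_*\|_{L^2}\le C$. The rotational average of $f$ is $b+\bar g_*$. Write it as $P+U$, where $P$ is its component in the span of $D_0,\dots,D_\ell$.

The convex hull in Definition~\ref{def:index} is compact. Hence $|\mu_j(g_*)|\ge c$ for some $j\le\ell$, and we can take $j\ge1$ in the model with an output bias. By Lemma~\ref{lem:radial}(a), $\|P\|_{L^2}\ge cd^{-\ell/2}$ and $\|U\|_{L^2}\le Cd^{-(\ell+1)/2}$. Jensen's inequality and~\eqref{eq:hyper} now give
\[
\|f\|_{L^1}\ge\|P+U\|_{L^1}\ge9^{-\ell}\|P\|_{L^2}-\|U\|_{L^2}\ge cd^{-\ell/2}.
\]
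Also $|b|\le\|f\|_{L^1}+C$. This proves~\eqref{eq:pop}.

Next let $\mathcal F$ be the set of networks with $\|a\|_1+|b|\le1$, and let $\epsilon_i$ be independent random signs. By~\eqref{eq:lip}, the process $N^{-1/2}\sum_i\epsilon_ig_t(WX_i)$ has sub-Gaussian increments for the metric $C(\|W-W'\|_F+\|t-t'\|_2)$. Its index set is bounded and lies in a space of dimension at most $Cd$. Dudley's inequality and convexity give
\begin{equation}\label{eq:rad}
\E\sup_{f\in\mathcal F}\Bigl|\frac1N\sum_i\epsilon_if(X_i)\Bigr|\le C\sqrt{d/N}.
\end{equation}
By symmetrization and contraction, $\sup_{f\in\mathcal F}\bigl(\|f\|_{L^1}-\frac1N\sum_i|f(X_i)|\bigr)$ has mean at most $C\sqrt{d/N}$. It is a $\Lambda/\sqrt N$-Lipschitz function of $(X_1,\dots,X_N)$, so it is at most $C\sqrt{d/N}$ with probability at least $1-e^{-d}$. On this event, scaling and~\eqref{eq:pop} give, for every network,
\[
\frac1N\sum_i|f(X_i)|\ge\bigl(cd^{-\ell/2}-C\sqrt{d/N}\bigr)(\|a\|_1+|b|)\ge\frac c2d^{-\ell/2}(\|a\|_1+|b|).
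\]
The left side is at most $\Lh(f)^{1/2}+\frac1N\sum_i|Y_i|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fit}}\label{sec:pf-fit}
The vector $\varepsilon y$ can have length of order $\sqrt d$. We show that $K$ contains a ball of constant radius (Lemma~\ref{lem:ball}), and that $\varepsilon y$ lies within a small constant distance of $K$ (Lemma~\ref{lem:couple}). Put $\nu=\varepsilon^2N/d$. We may assume that $\nu$ is below a small constant, since otherwise the claim is empty.

\paragraph{Reduction to one direction.} A non-affine Lipschitz function is not a polynomial. So $g$ has a non-zero Hermite component of some degree $n>4\kappa+4$, which we fix. A non-zero symmetric tensor has a non-zero inner product with $e^{\otimes n}$ for some unit vector $e$. Rotating $\R^k$ does not change $K$, so we may assume that
\[
\sigma_n:=\E[\sigma(Z_1)h_n(Z_1)]\ne0,\qquad\text{where }\sigma(z)=\E[g(z,Z_2,\dots,Z_k)].
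\]
For $w\in S^{d-1}$, let $F(w,x)$ be the mean of $g(Wx)$ given that the first row of $W$ is $w$. Then
\begin{equation}\label{eq:inK}
\bigl(F(w,X_i)-\bar g(X_i)\bigr)_{i\le N}\in K\quad\text{for all }w,
\end{equation}
and the mean of $F(w,x)$ over a uniform $w$ is $\bar g(x)$. Explicitly,
\[
F(w,r\theta)=\E_\omega\Bigl[g\Bigl(rw^T\theta,\ r\sqrt{1-(w^T\theta)^2}\,\omega\Bigr)\Bigr],
\]
where $\omega$ consists of $k-1$ coordinates of a uniform point on $S^{d-2}$.

Let $\zeta\sim\mathcal N(0,I_d)$ and $w=\zeta/\|\zeta\|_2$. We claim that for all $r\ge0$ and $\theta\in S^{d-1}$,
\begin{equation}\label{eq:ridge}
\|F(w,r\theta)-\sigma(\zeta^T\theta)\|_{L^2}\le C\,\frac{1+|r-\sqrt d|}{\sqrt d}.
\end{equation}
Write $(Z_2,\dots,Z_k)=\chi\omega$, where $\chi$ is an independent chi variable with $d-1$ degrees of freedom. The arguments of $g$ in the two terms of~\eqref{eq:ridge} are then at distance at most
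\[
|w^T\theta|\,\bigl|r-\|\zeta\|_2\bigr|+\|\omega\|_2\bigl(|r-\chi|+r(w^T\theta)^2\bigr).
\]
The variables $\sqrt d\,w^T\theta$, $\sqrt d\,\|\omega\|_2$, $\|\zeta\|_2-\sqrt d$ and $\chi-\sqrt d$ have bounded moments. Since $g$ is Lipschitz, \eqref{eq:ridge} follows.

The events
\[
\mathcal E_1=\Bigl\{\max_{i\ne j}|\theta_i^T\theta_j|\le d^{-1/4}\Bigr\},\qquad\mathcal E_2=\Bigl\{\max_i|r_i-\sqrt d|\le d^{1/4}\Bigr\}
\]
have probability $1-o(1)$, by a union bound and Markov's inequality for a high moment. Since $Nd^{-n/4}\le1/d$, Gershgorin's theorem gives
\begin{equation}\label{eq:gram}
\bigl((\theta_i^T\theta_j)^m\bigr)_{i,j\le N}\preceq2I_N\qquad\text{on }\mathcal E_1,\text{ for all }m\ge n.
\end{equation}

\paragraph{A ball of constant radius.} The next lemma uses the near-orthogonality of high-degree harmonics at the data points, as in the analysis of kernel methods~\cite{GMMM}.

\begin{lemma}\label{lem:ball}
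There is a constant $c_0>0$ such that, on $\mathcal E_1\cap\mathcal E_2$, the set $K$ contains the Euclidean ball of radius $c_0$ about the origin.
\end{lemma}
\begin{proof}
Fix a unit vector $\lambda\in\R^N$, and let $H(w)=\sum_i\lambda_i(F(w,X_i)-\bar g(X_i))$ for $w$ uniform on $S^{d-1}$. Since $\E H=0$, \eqref{eq:inK} gives $\max_{z\in K}\lambda^Tz\ge\E[H_+]=\frac12\|H\|_{L^1}$. It suffices to show that $\|H\|_{L^1}\ge c$.

Let $P_m$ be the Gegenbauer polynomial of degree $m$ for $S^{d-1}$, with $P_m(1)=1$. Let $p_m$ be its positive multiple with $\|p_m(w^T\theta)\|_{L^2}=1$. The addition formula and Laplace's formula~\cite{AH} state that
\[
\E[p_m(w^T\theta)p_m(w^T\theta')]=P_m(\theta^T\theta'),\qquad P_m(x)=\E\bigl[(x+{\rm i}\sqrt{1-x^2}\,\omega_1)^m\bigr],
\]
where $\omega_1$ is a coordinate of a uniform point on $S^{d-2}$. The complex number in the second formula has modulus at most one. Hence, for $m\ge n$ and $|x|\le d^{-1/4}$,
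\[
|P_m(x)|\le\E\bigl[(x^2+\omega_1^2)^{n/2}\bigr]\le Cd^{-n/4}.
\]

Expand $F(w,X_i)=\sum_m\gamma_{im}p_m(w^T\theta_i)$. On $\mathcal E_2$, \eqref{eq:ridge} gives $\sum_m\gamma_{im}^2\le C$. The moments of $\sqrt d\,w^T\theta$ tend to the Gaussian moments, so $p_n(x/\sqrt d)\to h_n(x)$ coefficientwise. Thus $\|p_n(w^T\theta)-h_n(\zeta^T\theta)\|_{L^2}\to0$, and \eqref{eq:ridge} gives $\gamma_{in}=\sigma_n+o(1)$ uniformly in $i$.

Let $H_n$, $H_{\ge n}$ and $H_{<n}$ be the components of $H$ of the indicated harmonic degrees. Separating diagonal from off-diagonal terms, we obtain
\[
\|H_{\ge n}\|_{L^2}^2\le C+CNd^{-n/4}\le C,\qquad\|H_n\|_{L^2}^2\ge\min_i\gamma_{in}^2-CNd^{-n/4}\ge c.
\]
By~\eqref{eq:hyper}, $\|H\|_{L^2}\le C\|H_{<n}\|_{L^1}+C\le C\|H\|_{L^1}+C$. By H\"older's inequality and~\eqref{eq:hyper} again,
\[
\|H_n\|_{L^2}^2=\E[HH_n]\le\|H\|_{L^{4/3}}\|H_n\|_{L^4}\le C\|H\|_{L^1}^{1/2}\|H\|_{L^2}^{1/2}\|H_n\|_{L^2}.
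\]
Together these give $c\le\|H\|_{L^1}(\|H\|_{L^1}+1)$, as required.
\end{proof}

\paragraph{A matrix estimate.} In the following lemma, $\eta_j$ may depend on $\theta_j$.

\begin{lemma}\label{lem:matrix}
Let $N\le d^\kappa$, and let $(\eta_j,\theta_j)$, $j\le N$, be i.i.d., with $\theta_j$ uniform on $S^{d-1}$ and $\|\eta_j\|_{L^q}\le C_q$ for all $q$. Put $V=\sum_j\eta_j\theta_j\theta_j^T$. Then $\|\E V\|\le CN/d$, and for every $q$,
\[
\bigl(\E\|V-\E V\|^q\bigr)^{1/q}\le C_q'\bigl(\sqrt{N/d}+d^{1/4}\bigr).
\]
\end{lemma}
\begin{proof}
For a unit vector $e$, Cauchy--Schwarz gives $\E[|\eta_j|(e^T\theta_j)^2]\le C/d$. This proves the first claim.

Let $B=d^{1/4}$. The terms with $|\eta_j|>B$ contribute at most $2NB^{-4\kappa}\||\eta_1|^{4\kappa+1}\|_{L^q}\le C'_q$ to the left side of the second claim. We may therefore assume that $|\eta_j|\le B$. For a unit vector $e$, put $U_j=\eta_jd(e^T\theta_j)^2$. For $m\ge2$,
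\[
\E|U_j|^m\le B^{m-2}\|\eta_j\|_{L^4}^2\bigl(\E(\sqrt d\,e^T\theta_j)^{4m}\bigr)^{1/2}\le C\,m!\,(CB)^{m-2}.
\]
By Bernstein's inequality, $|\sum_j(U_j-\E U_j)|\le C(\sqrt{Nx}+Bx)$ with probability at least $1-2e^{-x}$. Take a union bound over a $1/4$-net of $S^{d-1}$ of size at most $9^d$, with $x=(3+\tau)d$. For every $\tau\ge0$ we get
\[
\P\Bigl(\|V-\E V\|>C(1+\tau)\bigl(\sqrt{N/d}+B\bigr)\Bigr)\le2e^{-\tau}.
\]
Integrating over $\tau$ proves the second claim.
\end{proof}

\paragraph{The coupling.} We now come to the main step.

\begin{lemma}\label{lem:couple}
$\E\bigl[\ind_{\mathcal E_1}\dist(\varepsilon y,K)^2\bigr]\le C\nu+o(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: encoding the labels in a Gaussian vector.}
We generate the data as follows. Take the directions $\theta_i$, two copies $(r_i^+,y_i^+)$ and $(r_i^-,y_i^-)$ of each pair, and $G\sim\mathcal N(0,I_N)$, all independent. Let $(r_i,y_i)$ be the copy whose superscript is the sign of $G_i$. The data $\mathcal D=(\theta_i,r_i,y_i)_{i\le N}$ then have the required law. Let $\mathcal B=(\theta_i,r_i^\pm,y_i^\pm)_{i\le N}$, which is independent of $G$.

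Put $\xi_i=y_i^+-y_i^-$. Then $\xi_iG_i=|G_i|(y_i-y_i')$, where $y'_i$ is the label that was not selected. The data, the unselected copies and $G$ are independent. Since $\E[y_i']=0$,
\begin{equation}\label{eq:decode}
\E[\xi_iG_i\mid\mathcal D]=\sqrt{2/\pi}\,y_i.
\end{equation}

\emph{Step 2: a uniform neuron correlated with $G$.}
Set $\alpha=\sigma_n\sqrt n\,2^{-n/2}$ and $\varepsilon_1=\varepsilon\sqrt{\pi/2}/\alpha$. For $u\in\R^d$, let $\widetilde Q_u$ be the $d\times N$ matrix with columns
\[
\varepsilon_1\,\xi_j\,h_{n-1}(u^T\theta_j)\,\theta_j,\qquad1\le j\le N.
\]
The vector $\widetilde Q_uG$ is the perturbation used in~\cite{BELM}. Put $Q_u=\widetilde Q_u$ if $\|\widetilde Q_u\|\le1$, and $Q_u=0$ otherwise. Let $u,u',v'$ be standard Gaussian vectors in $\R^d$, independent of each other and of $(\mathcal B,G)$. Define
\[
v=Q_uG+(I_d-Q_uQ_u^T)^{1/2}v',\qquad\zeta=\frac{u+v}{\sqrt2},\qquad w=\frac{\zeta}{\|\zeta\|_2}.
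\]
Given $\mathcal B$ and $u$, the vector $v$ is standard Gaussian. So, given $\mathcal B$, the pair $(u,v)$ is standard Gaussian in $\R^{2d}$, and $w$ is exactly uniform.

For a square-integrable function $\Phi$ of $(u,v)$, which may depend on $\mathcal B$, define
\[
\T\Phi=\E[\Phi(u,v)\mid\mathcal B,G]-\E[\Phi(u,v)\mid\mathcal B].
\]
Let $F_i^\pm=F(w,r_i^\pm\theta_i)$. Let $z_i$ be $\T F_i^+$ or $\T F_i^-$ according to the sign of $G_i$. Then $z$ is an average of the vectors in~\eqref{eq:inK}, so $z\in K$. As $K$ is compact, convex and determined by $\mathcal D$, also $\E[z\mid\mathcal D]\in K$. By~\eqref{eq:decode}, $\E[\alpha\varepsilon_1\xi_iG_i\mid\mathcal D]=\varepsilon y_i$. Jensen's inequality gives
\[
\E\bigl[\ind_{\mathcal E_1}\dist(\varepsilon y,K)^2\bigr]\le\sum_{i}\sum_\pm\E\bigl[\ind_{\mathcal E_1}(\T F_i^\pm-\alpha\varepsilon_1\xi_iG_i)^2\bigr].
\]
It therefore suffices to prove, for each $i$ and each sign, that
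\begin{equation}\label{eq:goal}
\E\bigl[\ind_{\mathcal E_1}(\T F_i^\pm-\alpha\varepsilon_1\xi_iG_i)^2\bigr]\le C\varepsilon^2/d+o(1/N).
\end{equation}

Fix $i$ and the sign. Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the inner product and norm in $L^2$ of a standard Gaussian pair $(u,v)$, with $\mathcal B$ held fixed. Split
\[
F_i^\pm=\Sigma+U,\qquad\Sigma=\sigma(\zeta^T\theta_i).
\]
As a function of $(u,v)$, the remainder $U$ depends on $\mathcal B$ only through $\theta_i$ and $r_i^\pm$. By~\eqref{eq:ridge},
\begin{equation}\label{eq:U}
\|\Sigma\|_*\le C,\qquad\E\|U\|_*^4\le C/d^2.
\end{equation}

\emph{Step 3: the Hermite expansion in $G$.}
Expand $\Phi(u,v)=\sum_{m\ge0}\langle A_m(u),\mathbf h_m(v)\rangle$, where $A_m(u)$ is a symmetric $m$-tensor. The Hermite tensors $\mathbf h_m$ are normalized so that $\sum_m\|A_m(u)\|_F^2=\E_v[\Phi(u,v)^2]$. For $x\in\R^d$,
\[
\E\bigl[e^{x^Tv-\|x\|_2^2/2}\mid\mathcal B,G,u\bigr]=e^{(Q_u^Tx)^TG-\|Q_u^Tx\|_2^2/2}.
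\]
Comparing the terms of degree $m$ in $x$, we obtain
\[
\T\Phi=\sum_{m\ge1}\T_m\Phi,\qquad\T_m\Phi=\bigl\langle\E_u[(Q_u^T)^{\otimes m}A_m(u)],\mathbf h_m(G)\bigr\rangle.
\]
Put $S=Q_uQ_{u'}^T$ and $\T_{\ge2}=\sum_{m\ge2}\T_m$. Since $\|S\|\le1$ and $u,u'$ are independent, two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:nonlin}
\E_G(\T_{\ge2}\Phi)^2=\E_{u,u'}\sum_{m\ge2}\langle A_m(u),S^{\otimes m}A_m(u')\rangle\le\bigl(\E_{u,u'}\|S\|^4\bigr)^{1/2}\|\Phi\|_*^2.
\end{equation}
For $\Phi=\Sigma$, each $A_m(u)$ is a multiple of $\theta_i^{\otimes m}$. In that case \eqref{eq:nonlin} holds with $|\theta_i^TS\theta_i|$ in place of $\|S\|$.

\emph{Step 4: the linear term.}
We first check that the cutoff in $Q_u$ is rarely active. Condition on $u$ with $\|u\|_2\le2\sqrt d$, and apply Lemma~\ref{lem:matrix} with $\eta_j=\xi_j^2h_{n-1}(u^T\theta_j)^2$. The mean of $\widetilde Q_u\widetilde Q_u^T$ has norm at most $C\nu\le1/2$. The deviation from the mean has $L^q$ norm at most $C_q\varepsilon^2(\sqrt{N/d}+d^{1/4})\le C_qd^{-1/2}$. Hence $\P(\|\widetilde Q_u\|>1)$ decays faster than every power of $d$.

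Let $\phi_j=h_{n-1}(u^T\theta_j)\,v^T\theta_j$. Since $A_1(u)=\E_v[v\Phi(u,v)]$,
\[
\T_1F_i^\pm=\varepsilon_1\sum_j\xi_jG_j\bigl\langle F_i^\pm\ind\{\|\widetilde Q_u\|\le1\},\phi_j\bigr\rangle_*.
\]
All factors here have moments bounded by powers of $d$. By H\"older's inequality, deleting the indicator changes the expression by a variable with second moment $o(1/N)$.

The term of $\Sigma$ of degree $n-1$ in $u$ and degree $1$ in $v$ is $\alpha\phi_i$. This follows from the identity
\[
h_n\Bigl(\frac{x+x'}{\sqrt2}\Bigr)=2^{-n/2}\sum_{0\le m\le n}\binom nm^{1/2}h_{n-m}(x)h_m(x').
\]
Also $\langle\phi_j,\phi_l\rangle_*=(\theta_j^T\theta_l)^n$. Without the indicator, the linear term therefore equals
\[
\alpha\varepsilon_1\xi_iG_i+\alpha\varepsilon_1\sum_{j\ne i}\xi_jG_j(\theta_i^T\theta_j)^n+\varepsilon_1\sum_j\xi_jG_j\langle U,\phi_j\rangle_*.
\]
On $\mathcal E_1$, the middle term has second moment at most $C\varepsilon^2Nd^{-n/2}\le C\varepsilon^2/d$. For the last term, \eqref{eq:gram} gives $\sum_j\langle U,\phi_j\rangle_*^2\le2\|U\|_*^2$ on $\mathcal E_1$. For $j\ne i$, the variable $\xi_j$ is independent of $r_i^\pm$ and of the directions. By~\eqref{eq:U}, the second moment of the last term on $\mathcal E_1$ is thus at most
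\[
\varepsilon_1^2\bigl(\E[\xi_i^2\|U\|_*^2]+2\,\E[\xi_1^2]\,\E\|U\|_*^2\bigr)\le C\varepsilon^2/d.
\]
So \eqref{eq:goal} holds with $\T_1$ in place of $\T$.

\emph{Step 5: the nonlinear terms.}
The matrix $S$ is either zero or equal to
\[
\widetilde S=\varepsilon_1^2\sum_j\xi_j^2\,h_{n-1}(u^T\theta_j)\,h_{n-1}(u'^T\theta_j)\,\theta_j\theta_j^T.
\]
Consider $\Sigma$ first, and put $b_j=\xi_j^2(\theta_i^T\theta_j)^2$. Given $\mathcal B$, the quantity $\theta_i^T\widetilde S\theta_i$ is a polynomial of degree at most $2n-2$ in $(u,u')$. By~\eqref{eq:hyper} and~\eqref{eq:gram}, on $\mathcal E_1$,
\[
\bigl(\E_{u,u'}(\theta_i^T\widetilde S\theta_i)^4\bigr)^{1/2}\le C\varepsilon^4\sum_{j,l}b_jb_l(\theta_j^T\theta_l)^{2n-2}\le C\varepsilon^4\sum_jb_j^2.
\]
We have $\E[b_i^2]\le C$, and $\E[b_j^2]\le C/d^2$ for $j\ne i$. Using $\varepsilon^2\le1/d$ and $\nu\le1$, we get
\begin{equation}\label{eq:Sigma}
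\E\bigl[\ind_{\mathcal E_1}(\T_{\ge2}\Sigma)^2\bigr]\le C\varepsilon^4(1+N/d^2)\le C\varepsilon^2/d.
\end{equation}

For $U$ we need the operator norm of $\widetilde S$. Given $(u,u')$, the mean of $\widetilde S$ is $\varepsilon_1^2N\E[\xi_1^2]\,\Gamma$, where
\[
\Gamma=\E_\theta\bigl[h_{n-1}(u^T\theta)h_{n-1}(u'^T\theta)\theta\theta^T\bigr].
\]
Here $\E\|\Gamma\|_F^2=\E(\theta_1^T\theta_2)^{2n}\le Cd^{-n}$. Applying~\eqref{eq:hyper} to the polynomial $\|\Gamma\|_F^2$ gives $\E\|\Gamma\|_F^4\le Cd^{-2n}$. So the norm of the conditional mean is at most $C\varepsilon^2$ in $L^4$.

For the deviation from this mean, apply Lemma~\ref{lem:matrix} given $(u,u')$, with
\[
\eta_j=\xi_j^2h_{n-1}(u^T\theta_j)h_{n-1}(u'^T\theta_j)/\Xi,\qquad\Xi=\Bigl(1+\frac{\|u\|_2+\|u'\|_2}{\sqrt d}\Bigr)^{2n}.
\]
Since $\E[\Xi^4]\le C$, we conclude that $(\E\|S\|^4)^{1/2}\le C\varepsilon^4(N/d+\sqrt d)$. Now \eqref{eq:nonlin}, \eqref{eq:U} and Cauchy--Schwarz give
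\begin{equation}\label{eq:Uterm}
\E(\T_{\ge2}U)^2\le\bigl(\E\|S\|^4\bigr)^{1/2}\bigl(\E\|U\|_*^4\bigr)^{1/2}\le\frac{C\varepsilon^2}{d}\bigl(\nu+\varepsilon^2\sqrt d\bigr)\le\frac{C\varepsilon^2}d.
\end{equation}
Step 4, \eqref{eq:Sigma} and~\eqref{eq:Uterm} together prove~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Apply Lemma~\ref{lem:couple} to the labels $2y_i$. By Markov's inequality, with probability at least $1-C\nu-o(1)$, both $\mathcal E_1\cap\mathcal E_2$ and $\dist(2\varepsilon y,K)<c_0$ hold. By Lemma~\ref{lem:ball}, the point $2\varepsilon y$ is then interior to $K+K=2K$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:tight}}\label{sec:pf-lower}
Let $1\le j\le\ell$. By Definition~\ref{def:index}, there are finitely many units $g^{(1)},g^{(2)},\dots$ and weights $\pi_l>0$ summing to one such that
\[
g_*=b_*+\sum_l\pi_lg^{(l)}\qquad\text{satisfies}\qquad\mu_0(g_*)=\dots=\mu_{j-1}(g_*)=0.
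\]
Here $b_*=0$ if there is no output bias, and otherwise $b_*$ is chosen to cancel the mean. These choices do not depend on $d$. By Lemma~\ref{lem:radial},
\begin{equation}\label{eq:small}
\E[\bar g_*(X)]=0,\qquad\|\bar g_*\|_{L^q}\le C_qd^{-j/2}\quad\text{for all }q.
\end{equation}
Let $K$ be the set~\eqref{eq:K} for $g=g^{(1)}$. For every $z\in K$ there is a network $f_z$ with outer norm one and rotational average $\bar g_*$, such that
\begin{equation}\label{eq:realize}
f_z(X_i)=\bar g_*(X_i)+\pi_1z_i\qquad\text{for all }i.
\end{equation}
To see this, note that the vectors $(g^{(l)}(WX_i))_i$ form a compact set, whose convex hull therefore contains the average $(\bar g^{(l)}(X_i))_i$. For $l=1$ the hull also contains $(\bar g^{(1)}(X_i)+z_i)_i$. Write the latter vector, and the averages for $l\ge2$, as finite convex combinations. Combine them with the weights $\pi_l$ and add $b_*$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
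We may assume that $N\le d^{j+1}$. Draw one more input $X_{N+1}$, and carry out the construction above for all $N+1$ inputs. By~\eqref{eq:small}, Theorem~\ref{thm:fit} applies with
\[
\varepsilon=d^{-j/2},\qquad y_i=-d^{j/2}\bar g_*(X_i)/\pi_1,
\]
since $y_i$ is a function of $\|X_i\|_2$. With probability at least $1-CN/d^{j+1}-o(1)$, the vector $\varepsilon y$ is interior to $K$. The outputs~\eqref{eq:realize} then cover a neighborhood of the origin in $\R^{N+1}$. Positive multiples of networks are networks, so every vector in $\R^{N+1}$ is attained.

Choose $f_1$ that interpolates $Y_1,\dots,Y_N$. Choose $f_0$ that vanishes at $X_1,\dots,X_N$ and equals $|b_*|+1$ at $X_{N+1}$. Then $f_0$ is continuous and non-constant, so its outer norm and its $L^2$ norm are positive. The network $f_1+\tau f_0$ has the required properties for large $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
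Take $j=\ell$ and $\varepsilon=c_1\sqrt{d/N}$, where $c_1\le1$ is a small constant. Then $\varepsilon\le d^{-\ell/2}$. By Theorem~\ref{thm:fit}, the vector $z=\varepsilon(Y_i)_i$ lies in $K$ with probability at least $0.95$. Put $A=d^{\ell/2}$, $f=Af_z$ and $\tau=A\pi_1\varepsilon\le1$. By~\eqref{eq:small}, \eqref{eq:realize} and Chebyshev's inequality, outside a further event of probability $0.05$,
\[
\Lh(f)=\frac1N\sum_i\bigl((1-\tau)Y_i-A\bar g_*(X_i)\bigr)^2\le(1-\tau)^2+A^2\|\bar g_*\|_{L^2}^2+\frac C{\sqrt N}\le C.
\]
On the other hand, $\Lp(f)=1+\|f\|_{L^2}^2\ge1+A^2\|\bar g_*\|_{L^2}^2$. The gap is at least $\tau-C/\sqrt N\ge c\sqrt{d^{\ell+1}/N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signs}}\label{sec:pf-signs}
\begin{lemma}\label{lem:descartes}
Let $B_0,\dots,B_s\subset[0,\infty)$ be non-empty compact sets with $\max B_{l-1}<\min B_l$. The dictionary
\[
\bigl\{z\mapsto(-1)^l\,\ReLU(z-\beta):\ \beta\in B_l,\ 0\le l\le s\bigr\}
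\]
has index $s$ without an output bias, and index $s+1$ with one.
\end{lemma}
\begin{proof}
Condition~\eqref{eq:lip} holds with the parameter $\beta$, because the sets $B_l$ are separated. For $g=\ReLU(\cdot-\beta)$, a change of variables and two integrations by parts give, respectively,
\[
\mu_0(g)=\varphi_1(\beta)\,\psi(\beta^2),\qquad\mu_j(g)=\varphi_1(\beta)\,{\rm He}_{2j-2}(\beta)\quad(j\ge1),
\]
where $\psi(x)=\int_0^\infty\tau e^{-\tau\sqrt x-\tau^2/2}\,d\tau$. Put $x=\beta^2$. After division by $\varphi_1(\beta)$, the functions $\mu_1,\dots,\mu_j$ span the polynomials in $x$ of degree less than $j$. Let $V_j$ be the span of these polynomials and $\psi$. By the separating hyperplane theorem, the index without an output bias is at most $j$ if and only if some $P\in V_j$ satisfies
\begin{equation}\label{eq:alt}
(-1)^lP(\beta^2)>0\qquad\text{for all }\beta\in B_l,\ 0\le l\le s.
\end{equation}

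By induction, $(-1)^j\partial_x^je^{-\tau\sqrt x}$ is $e^{-\tau\sqrt x}$ times a positive combination of non-positive powers of $x$. Hence $\psi^{(j)}$ has no zero in $(0,\infty)$, and $\dim V_j=j+1$. Moreover, a non-zero $P\in V_j$ has at most $j$ zeros in $[0,\infty)$, where positive zeros are counted with multiplicity. For $j=0$ this holds because $\psi>0$. For $j\ge1$, more zeros would give a positive zero of $P^{(j)}$ by Rolle's theorem. The coefficient of $\psi$ would then vanish, leaving a polynomial with too many zeros.

Condition~\eqref{eq:alt} forces $s$ zeros, so it requires $j\ge s$. Conversely, choose one value of $\beta$ in each of the $s$ gaps. Some non-zero $P\in V_s$ vanishes at their squares. These zeros are simple and there are no others, so $P$ or $-P$ satisfies~\eqref{eq:alt}. The index is therefore $s$.

With an output bias, $P$ must be a polynomial of degree less than $j$. Then \eqref{eq:alt} can be satisfied exactly when $j\ge s+1$.
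\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
For the lower bounds, take $B_l=\{l\gamma\}$. Every network over this dictionary belongs to $\mathcal R_s$, so Theorems~\ref{thm:lower} and~\ref{thm:tight} apply.

For the upper bounds, let $f\in\mathcal R_s$ have $s'\le s$ sign changes. The gap at each s' sign change contains an interval $(i\gamma/2,(i+1)\gamma/2)$ with $i$ an integer. Deleting one such interval per gap from $[0,R]$ leaves compact intervals $B_0,\dots,B_{s'}$. Thus $f$ is a network over the corresponding dictionary of Lemma~\ref{lem:descartes}, or over its negative. The number of dictionaries arising in this way depends only on $R/\gamma$. Each has index at most $s$, or at most $s+1$ with an output bias. Apply Theorems~\ref{thm:upper} and~\ref{thm:gen} to each of them and take a union bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:pf-gen}
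For part (b) we use the following consequence of a theorem of Srebro, Sridharan and Tewari.

\begin{theorem}[{\cite[Theorem~1]{SST}}, squared loss]\label{thm:sst}
Suppose that the labels and all functions in a class $\mathcal H$ are bounded by $D$ in absolute value. Let
$\mathfrak R=\sup_{x_1,\dots,x_N}\E\sup_{h\in\mathcal H}|\frac1N\sum_i\epsilon_ih(x_i)|$.
With probability at least $1-e^{-\tau}$, every $h\in\mathcal H$ satisfies
\[
\Lp(h)^{1/2}\le\Lh(h)^{1/2}+C\bigl(\mathfrak R\ln^{3/2}N+D\sqrt{\tau/N}\bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $A=Cd^{\ell/2}(\delta+M)$, with $C\ge1$. On the event of Theorem~\ref{thm:upper}, every network with $\Lh(f)\le\delta^2$ belongs to the deterministic class $A\mathcal F$.

\emph{Part (a).} The loss $(Y-[f]_M)^2$ is $4M$-Lipschitz in $f$ and is bounded by $4M^2$. Symmetrization, contraction, \eqref{eq:rad} and the bounded differences inequality give, with probability at least $1-e^{-d}$,
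\[
\sup_{f\in A\mathcal F}\bigl(\Lp([f]_M)-\Lh([f]_M)\bigr)\le C(MA+M^2)\sqrt{d/N}.
\]
Since $\Lh([f]_M)\le\Lh(f)$ and $M\le A$, part (a) follows.

\emph{Part (b).} Let $T=2\sqrt{\ln N}$. Obtain $\tilde f$ from $f$ by clipping each coordinate of each $W_jx$ to $[-T,T]$. Let $\mathcal H=\{\tilde f:f\in A\mathcal F\}$, which is bounded by $CAT$.

The functions $x\mapsto[w^Tx]_T$ have pseudo-dimension at most $d$. On any $N$ points they therefore have a $1/N$-net of size $e^{Cd\ln N}$ in the maximum norm~\cite[Theorem~12.2]{AB}. By~\eqref{eq:lip}, so do the clipped units. The maximal inequality for finite classes and convexity give $\mathfrak R\le CA\sqrt{d/N}\ln N$. Theorem~\ref{thm:sst} with $\tau=d$ now proves the inequality in (b) for $\tilde f$.

It remains to compare $f$ with $\tilde f$. For a unit vector $w$ we have $\E(|w^TX|-T)_+^2\le C/N^2$. Hence $\|f-\tilde f\|_{L^2}\le CA/N$. Next, the variable
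\[
\Bigl(\sum_i(|w^TX_i|-T)_+^2\Bigr)^{1/2}
\]
has bounded mean and is $1$-Lipschitz in the data. With probability at least $1-Ce^{-d}$, the data matrix has norm at most $C\sqrt N$, and the variable is then $C\sqrt N$-Lipschitz in $w$. Gaussian concentration and a union bound over a $1/N$-net show that, with probability at least $1-Ce^{-d}$, it is at most $C\sqrt{d\ln N}$ for all $w$. On this event,
\[
\Lh(\tilde f)^{1/2}\le\Lh(f)^{1/2}+CA\sqrt{d\ln N/N}\qquad\text{for all }f\in A\mathcal F.
\]
Both errors are absorbed by the last term in (b).
\end{proof}

\end{document}
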